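# Sharp exponential Rates for the Sample Complexity of block-sparse Tensor Train Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many point values are needed for quasi-optimal $L^2$-approximation by block-sparse tensor trains of degree $g$ and block size $\rho$ in $d$ uniform or Gaussian variables. For non-adaptive sampling, and $d$ at least a large multiple of $g+\rho$, the answer is $d\rho^2\mathrm e^{\kappa g}$ up to an arbitrarily small change of $\kappa$. Plain least squares attains this number, and no sampling density or reconstruction method improves it. We obtain $\kappa=2$ for homogeneous trains in the monomial dictionary and for both formats of bounded total degree. For homogeneous Hermite trains in Gaussian variables we obtain $\kappa=1$. For homogeneous Legendre trains in uniform variables and large block sizes, the rate is an entropy constant which we locate in $[1,3/2]$.

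## 1 Introduction

A model class with few parameters is useful for regression only if these parameters can be identified stably from few samples. For tensor networks this is delicate. Their usual analysis rests on a restricted isometry property and on the *variation constant*, the largest ratio $\|v\|_\infty^2/\|v\|^2$ in the class. This constant is no smaller for a low-rank format than for the ambient tensor space [EST, Tru].

Götte, Schneider and Trunschke [GST] therefore shrink the ambient space to the homogeneous polynomials of degree $g$, whose coefficient tensors are block-sparse tensor trains [BGP]. For Legendre polynomials and $g\le d$ they bound the variation constant by $(3\mathrm e(d-1+g)/g)^g$. The optimal density of [CM] lowers it to $\binom{d-1+g}{g}$ for every dictionary, and they propose such densities as a source of further savings. Both quantities grow like $d^g$, although a train with blocks of size $\rho$ has only $O(dg^2\rho^2)$ parameters.

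Better upper bounds for tensor networks are available under boundedness [MN] or weighted sparsity [TNE]. The negative results in [EST, Tru] concern the variation constant and do not exclude other methods or other proofs. We know of no earlier lower bound beyond parameter counting that applies to all methods for the block-sparse format.

In this work we determine how far the bounds of [GST] can be improved. The factor $d^g$ can be replaced by $d\rho^2$, without a logarithm of $d$. An exponential dependence on the degree remains, even for block size one. If $d$ is at least a large multiple of $g+\rho$, then non-adaptive recovery has a threshold at $d\rho^2\mathrm e^{\kappa g}$ samples, with the following rates.

| Model class | Dictionary | Measure | Rate $\kappa$ |
|---|---|---|---|
| degree at most $g$, summed or augmented | any as in Section 2.1 | uniform or Gaussian | $2$ |
| homogeneous | monomials | uniform or Gaussian | $2$ |
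| homogeneous | Hermite | Gaussian | $1$ |
| homogeneous, $\rho$ large | Legendre | uniform | in $[1,3/2]$ |

Above this rate least squares is quasi-optimal. Below it every non-adaptive method misses the best approximation error by a factor exponential in $g$. The first two rows cover all block-sparse classes in the experiments of [GST]. The other rows show two effects that dimension counts miss: the dictionary changes the rate even under optimal sampling, and summing over the degrees can square the exponential factor.

Several ideas are borrowed. The upper bound follows the small-ball method [KM], and sign patterns of tensor networks were counted in [KR]. The lower bound hides a function on a small set, as in [NR], and defines that set by a likelihood ratio, as in channel coding [Fei]. The gain from homogeneity is known for moment comparisons of Gaussian and Walsh polynomials, see [LC, EI], and our Hermite entropy bound is a direct consequence of [Bec, BM]. The Legendre case needs a different argument.

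Section 2 fixes the notation. Section 3 states the main theorems and establishes the required facts on block sizes and entropies. Section 4 proves the upper and the lower bound.

## 2 Notation

### 2.1 Sets of Polynomials

All variables are independent with law $\mu_1$, which is either uniform on $[-1,1]$ or standard Gaussian. We write $\mu$ for the product measure, $\mathbb E$ for its integral and $\|\cdot\|$ for its $L^2$-norm. The orthonormal polynomials of $\mu_1$ are $p_0,p_1,\dots$, and $\xi_k:=p_1(x_k)$ is a multiple of $x_k$. The $j$-th elementary symmetric polynomial is $e_j$.

A *dictionary* is a sequence of polynomials $\Psi_n$ with $\deg\Psi_n=n$, where $\Psi_0=1$ and $\Psi_1$ is a multiple of $x$. The space $W_g^d$ of *homogeneous* polynomials consists of all
$$u=\sum_{\boldsymbol m\in\mathbb N_0^d,\ |\boldsymbol m|=g}c(\boldsymbol m)\prod_{k=1}^d\Psi_{m_k}(x_k).$$

**Definition 2.1.** The *block size* $\rho_{k,j}(u)$ is the rank of the matrix $c(\boldsymbol m',\boldsymbol m'')$ whose rows are the $\boldsymbol m'\in\mathbb N_0^k$ with $|\boldsymbol m'|=j$ and whose columns are the $\boldsymbol m''\in\mathbb N_0^{d-k}$ with $|\boldsymbol m''|=g-j$. The model classes of [GST] are
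$$B_\rho(W_g^d)=\{u\in W_g^d:\rho_{k,j}(u)\le\rho\text{ for all }k,j\},\qquad S_{g,\rho}^d=\bigoplus_{j=0}^gB_\rho(W_j^d),$$
$$S_{g,\rho}^{d,\mathrm{aug}}=\Big\{\sum_{j=0}^gu_j:\ u_j\in W_j^d,\ \sum_{j=0}^gu_j\Psi_{g-j}(x_{d+1})\in B_\rho(W_g^{d+1})\Big\}.$$

All three are closed cones. By [BGP, Theorem 3.2], the ranks $\rho_{k,j}$ are the sizes of the blocks in a minimal tensor train. After padding with zeros, every $u\in B_\rho(W_g^d)$ thus satisfies
$$c(\boldsymbol m)=\alpha^\intercal A_1(j_0,m_1)\cdots A_d(j_{d-1},m_d)\beta,\qquad j_k=m_1+\dots+m_k,\tag{1}$$
with matrices $A_k(j,m)\in\mathbb R^{\rho\times\rho}$ and vectors $\alpha,\beta\in\mathbb R^\rho$.

### 2.2 Least Squares and other Methods

Given points $x^{(1)},\dots,x^{(M)}$, let $\|v\|_M^2=\frac1M\sum_iv(x^{(i)})^2$. A *least-squares solution* in a class $\mathcal M$ is a global minimizer of $\|f-u\|_M$ over $u\in\mathcal M$.

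A *non-adaptive method* draws $M$ points from an arbitrary joint law that does not depend on $f$. It returns some $\hat f\in L^2(\mu)$, which depends measurably on the points, the values of $f$ and auxiliary randomness. This includes weighted least squares with any density. An *adaptive method* may use the earlier values to select each point.

### 2.3 Entropy

For $F\ge0$ let $\operatorname{Ent}F=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. A subscript indicates the variable of integration. This functional is convex and positively homogeneous, hence subadditive. It obeys the chain rule $\operatorname{Ent}F=\mathbb E_y\operatorname{Ent}_xF+\operatorname{Ent}_y\mathbb E_xF$. We use three classical inequalities.

- **Gross** [Gro]. A real polynomial $v$ of degree at most $g$ in independent standard Gaussians or uniform signs satisfies $\operatorname{Ent}v^2\le2g\|v\|^2$. If $v$ takes two values $a,b$ with equal probability, then $\operatorname{Ent}v^2\le\frac12(a-b)^2$.
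- **Rothaus** [Rot]. If $r$ is real with mean zero and $a\in\mathbb R$, then $\operatorname{Ent}(a+r)^2\le\operatorname{Ent}r^2+2\|r\|^2$.
- **Holevo** [Hol]. Let $q=\sum_nb_np_n$ be a finite sum with real random coefficients, $\mathbb E[b_mb_n]=t_n\delta_{mn}$ and $t=\sum_nt_n$. Then
$$\mathbb E_b\operatorname{Ent}_xq^2-\operatorname{Ent}\sum_nt_np_n^2\le\sum_nt_n\ln(t/t_n).\tag{2}$$

For $t=1$, the left side of (2) is the mutual information of $b$ and $x$ under the joint density $q^2$, and the right side is the von Neumann entropy of the averaged state.

## 3 Theoretical Foundation

### 3.1 Sample Complexity

The following quantity takes the place of the variation constant.

**Definition 3.1.** The *entropy constant* of a dictionary is
$$\kappa(\Psi)=\sup\{h^{-1}\operatorname{Ent}v^2:\ h,n\ge1,\ v\in W_h^n,\ \|v\|=1\}.$$
The same supremum over $v\in B_1(W_h^n)$ is denoted by $\kappa_1(\Psi)$. We set $\kappa=\kappa(\Psi)$ for $\mathcal M=B_\rho(W_g^d)$, and $\kappa=2$ for $\mathcal M=S_{g,\rho}^d$ and $\mathcal M=S_{g,\rho}^{d,\mathrm{aug}}$.

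In the next two theorems $\mathcal M$ is any of these three classes.

**Theorem 3.2 (Lower bound).** Let $0<\lambda<\kappa$. There are $c,C>0$ and $\rho_0\ge1$, depending only on $\lambda,\Psi,\mu_1$, such that the following holds for $g\ge C$, $\rho\ge\rho_0$ and $d\ge Cg+2\rho$. For every non-adaptive method with
$$M\le d\rho^2\mathrm e^{\lambda g}$$
there is a smooth $f\in L^2(\mu)$ such that
$$\mathbb P\big[\|f-\hat f\|>\mathrm e^{cg}\operatorname{dist}(f,\mathcal M)\big]\ge1-\mathrm e^{-cg}.$$
The same holds for adaptive methods with $M\le\mathrm e^{\lambda g}$. One can take $\rho_0=1$ for $S_{g,\rho}^d$ and $S_{g,\rho}^{d,\mathrm{aug}}$, and for $B_\rho(W_g^d)$ whenever $\lambda<\kappa_1(\Psi)$.

**Theorem 3.3 (Upper bound).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $d,g,\rho\ge1$, $\delta\in(0,\frac12)$ and $f\in L^2(\mu)$, and draw
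$$M\ge C_\varepsilon\big(d\rho^2+\ln(1/\delta)\big)\mathrm e^{(\kappa+\varepsilon)g}$$
independent points from $\mu$. With probability at least $1-2\delta$ a least-squares solution $\hat u\in\mathcal M$ exists, and every such solution satisfies
$$\|f-\hat u\|\le\Big(1+\frac8{\sqrt{\varepsilon\delta}}\Big)\operatorname{dist}(f,\mathcal M).$$

**Theorem 3.4 (Rates).**

1. Every dictionary satisfies $1\le\kappa_1(\Psi)\le\kappa(\Psi)\le2$.
2. For monomials, $\kappa_1(\Psi)=\kappa(\Psi)=2$.
3. For Hermite polynomials and the Gaussian measure, $\kappa_1(\Psi)=\kappa(\Psi)=1$.
4. For Legendre polynomials and the uniform measure, $\kappa(\Psi)\le3/2$.

**Remark 3.5.** The variation constant cannot detect the block size. For the Legendre dictionary, the reproducing kernel of $W_g^d$ at a point $y$ has coefficients $\prod_kp_{m_k}(y_k)$ and hence block size one. Thus $B_1(W_g^d)$ has the same variation constant as $W_g^d$.

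**Remark 3.6.** Some condition of the form $d\gtrsim g$ is necessary in Theorem 3.2. For small $d/g$ the space of all polynomials of degree at most $g$ has dimension exponentially smaller than $\mathrm e^{\lambda g}$, and [CM] applies to it directly.

### 3.2 Block Sparse Tensor Trains

The hard functions will be assembled from three kinds of pieces.

**Lemma 3.7.** Let $\rho\ge1$.

1. Let $u$ and $v$ be homogeneous with block sizes at most $\rho$, and let all variables of $u$ precede those of $v$. Then $uv$ has block sizes at most $\rho$. Inserting unused variables preserves this bound.
2. The polynomial $e_j(\xi_1,\dots,\xi_n)$ has block sizes at most one.
3. If $n\ge\rho+2$, then $B_\rho(W_3^n)$ contains a linear space of dimension at least $n\rho^2/12$.

*Proof.* 1. Up to zero rows and columns, a block of $uv$ is the Kronecker product of a block of one factor with a single row or column. Unused variables only add zero rows and columns.

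2. This follows from
$$e_j(\xi_1,\dots,\xi_n)=\sum_ie_i(\xi_1,\dots,\xi_k)\,e_{j-i}(\xi_{k+1},\dots,\xi_n).\tag{3}$$

3. Form $\lfloor n/(\rho+2)\rfloor$ disjoint groups of $\rho+2$ consecutive variables. Take the span of all products of three distinct variables from one group. Its dimension is at least $\frac n{2(\rho+2)}\binom{\rho+2}3\ge n\rho^2/12$.

The blocks with $j=0$ and $j=3$ have one row and one column, respectively. A non-zero row of a block with $j=1$ belongs to a variable left of the cut whose group has at least two members right of the cut. There are at most $\rho$ such variables. The case $j=2$ is symmetric. ∎

A tensor train has degree $d$ in its parameters. Block sparsity reduces this to $g+2$, which is why no factor $\ln d$ appears in Theorem 3.3.

**Lemma 3.8.** Each of the three classes lies in the closure of a family $\{u_\theta:\theta\in\mathbb R^P\}$ with $P\le6dg^3\rho^2$, whose coefficients are polynomials of degree at most $g+2$ in $\theta$.

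*Proof.* Perturb (1) so that all $A_k(j,0)$ are invertible. Put $G_k(j)=A_1(j,0)\cdots A_k(j,0)$ and $G_0(j)=I$. Replace $A_k(j,m)$ by $G_{k-1}(j)A_k(j,m)G_k(j+m)^{-1}$ and $\beta$ by $G_d(g)\beta$. This leaves $c$ unchanged and turns every $A_k(j,0)$ into the identity.

At most $g$ of the $m_k$ are non-zero, so $c(\boldsymbol m)$ has degree at most $g+2$ in the remaining entries. Their number is at most $dg^2\rho^2+2\rho\le3dg^2\rho^2$. For $S_{g,\rho}^d$ we add $g+1$ such families, and for $S_{g,\rho}^{d,\mathrm{aug}}$ we use one of order $d+1$. ∎

### 3.3 Entropy of Homogeneous Polynomials

For both measures, every polynomial $v$ of degree at most $g$ satisfies
$$\operatorname{Ent}v^2\le2g\|v\|^2.\tag{4}$$
In the Gaussian case this is Gross's inequality. In the uniform case write $x_k=\sum_{l\ge1}2^{-l}\sigma_{k,l}$ with independent signs, apply Gross's inequality to the truncated series, and pass to the limit.

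*Proof of Theorem 3.4, parts 1–3.* The bound $\kappa(\Psi)\le2$ follows from (4).

*Hermite polynomials.* Let $\gamma$ be the Gaussian density, $H_j$ the orthonormal Hermite polynomials and $\mathcal H$ the differential entropy. Let $v\in W_g^d$ have norm one. Since $x^2H_n-(2n+1)H_n$ is a combination of $H_{n\pm2}$, we have $\mathbb E[|x|^2v^2]=d+2g$. Therefore
$$\operatorname{Ent}v^2=g+\tfrac d2\ln(2\pi\mathrm e)-\mathcal H(v^2\gamma).\tag{5}$$
For the transform $\hat\psi(y)=(4\pi)^{-d/2}\int\mathrm e^{-\mathrm ix\cdot y/2}\psi(x)\,\mathrm dx$ and a normalized Schwartz function $\psi$, the entropic uncertainty principle [Bec, BM] states
$$\mathcal H(|\psi|^2)+\mathcal H(|\hat\psi|^2)\ge d\ln(2\pi\mathrm e).$$
The function $\psi=v\sqrt\gamma$ satisfies $\hat\psi=(-\mathrm i)^g\psi$. Hence $\operatorname{Ent}v^2\le g$, which is the upper bound in part 3.

*The bound $\kappa_1\ge1$.* The polynomials $E_{j,n}=\binom nj^{-1/2}e_j(\xi_1,\dots,\xi_n)$ are orthonormal, and they are homogeneous in every dictionary. As $n\to\infty$ they converge jointly in law to $H_j(Z)$, with $Z$ standard Gaussian. Indeed, the power sums $n^{-i/2}\sum_k\xi_k^i$ converge to $Z,1,0,0,\dots$, and by Newton's identities the limits of $n^{-j/2}e_j$ have the generating function $\exp(tZ-t^2/2)$.

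Since $y\ln y$ is continuous and bounded below, Fatou's lemma gives
$$\liminf_n\operatorname{Ent}E_{h,n}^2\ge\operatorname{Ent}H_h(Z)^2\ge h-\tfrac12\ln(2h+1).$$
The last step uses (5) and the fact that a density of variance $2h+1$ has differential entropy at most $\frac12\ln(2\pi\mathrm e(2h+1))$. Letting $h\to\infty$ completes parts 1 and 3.

*Monomials.* Here a form can imitate polynomials of lower degree. Let $h$ be even and let $q=\sum_{j\le h,\ j\text{ even}}c_jH_j$ have Gaussian norm one. Define
$$v_n=\sum_{j\le h,\ j\text{ even}}c_jE_{j,n}Q_{(h-j)/2},\qquad Q_i=\binom ni^{-1}e_i(\xi_{n+1}^2,\dots,\xi_{2n}^2).$$
This is a form of degree $h$. At a cut $k\le n$, (3) shows that all left factors of degree $i$ are multiples of $e_i(\xi_1,\dots,\xi_k)$. At a cut $k>n$, all right factors have even degree $2i$ and are multiples of $e_i(\xi_{k+1}^2,\dots,\xi_{2n}^2)$. Thus $v_n\in B_1(W_h^{2n})$.

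Each $Q_i$ has mean one and variance $O(1/n)$. Hence $\|v_n\|\to1$ and $v_n\to q(Z)$ in law. As above, $\kappa_1\ge h^{-1}\operatorname{Ent}q(Z)^2$.

Fix $\vartheta\in(0,1)$, put $a=\sqrt{\vartheta h}$, and let $G$ be $\cosh(az)$ divided by its Gaussian norm. The squared Hermite coefficients of $G$ form the Poisson law with parameter $a^2$, conditioned on even values. The normalized truncation $q$ of $G$ at degree $h$ therefore satisfies $\|q(Z)-G(Z)\|\to0$ as $h\to\infty$.

The density $G^2\gamma$ is a mixture of $\mathcal N(2a,1)$, $\mathcal N(-2a,1)$ and, with vanishing weight, $\mathcal N(0,1)$. So the set $A=\{|z|\ge2\vartheta a\}$ carries $1-o(1)$ of the mass of $q^2\gamma$, while its Gaussian measure is at most $2\mathrm e^{-2\vartheta^3h}$. Jensen's inequality on $A$ and on its complement gives
$$\operatorname{Ent}q(Z)^2\ge(1-o(1))(2\vartheta^3h-\ln2)-\ln2.$$
Letting $h\to\infty$ and then $\vartheta\to1$ proves part 2. ∎

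For Legendre polynomials we replace the Fourier transform by the unitary map $Up_n=\mathrm i^np_n$. It has order four, and we derive an uncertainty relation for it from an inequality on four points.

**Lemma 3.9.** Let $c_0,\dots,c_3\in\mathbb C$ and $F_l=\sum_j\mathrm i^{jl}c_j$, with $l$ uniform on $\{0,1,2,3\}$. Then
$$\operatorname{Ent}_l|F_l|^2\le|c_1|^2+2|c_2|^2+3|c_3|^2+4(\operatorname{Im}c_0)^2+2\operatorname{Re}(c_1c_3).$$

*Proof.* Apply the chain rule, conditioning on the parity of $l$. For $a,b\in\mathbb C$ the two-point inequality bounds the entropy of the pair $|a\pm b|^2$ by
$$\tfrac12\big|(a+b)-\overline{(a-b)}\big|^2=2(\operatorname{Im}a)^2+2(\operatorname{Re}b)^2.$$
For even $l$ we have $(a,b)=(c_0+c_2,c_1+c_3)$. For odd $l$ we have $(a,b)=(c_0-c_2,\mathrm i(c_1-c_3))$. The mean of the two bounds is
$$2(\operatorname{Im}c_0)^2+2(\operatorname{Im}c_2)^2+|c_1|^2+|c_3|^2+2\operatorname{Re}(c_1c_3).$$
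The two conditional means of $|F_l|^2$ are the squared lengths of the vectors
$$(\operatorname{Re}c_0\pm\operatorname{Re}c_2,\ \operatorname{Im}c_2\pm\operatorname{Im}c_0,\ c_1\pm c_3).$$
By the two-point and triangle inequalities, their entropy is at most $2(\operatorname{Re}c_2)^2+2(\operatorname{Im}c_0)^2+2|c_3|^2$. Adding the two contributions proves the claim. ∎

**Proposition 3.10.** For the dictionary $\Psi_n=p_n$ and $\eta=-\ln(1-\mathrm e^{-4})<0.02$,
$$\kappa(\Psi)\le1+\sup_{n\ge1}\frac{\operatorname{Ent}p_n^2+\eta}n.$$

*Proof. Step 1: one variable.* Let $\varphi=\sum_na_np_n$ be a complex polynomial with $a_0\ge0$. For $j=1,\dots,4$ let $\varphi_j$ collect the terms with $n\in j+4\mathbb N_0$.

All $U^l\varphi$ have the same norm, and $U^2$ is the reflection $x\mapsto-x$. The chain rule on $\{0,1,2,3\}\times\mathbb R$, used in both orders, therefore gives
$$\tfrac12\big(\operatorname{Ent}|\varphi|^2+\operatorname{Ent}|U\varphi|^2\big)=\mathbb E_x\operatorname{Ent}_l|U^l\varphi|^2+\operatorname{Ent}\Big(|a_0+\varphi_4|^2+\sum_{j=1}^3|\varphi_j|^2\Big).$$
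To the first term we apply Lemma 3.9 with $c_0=a_0+\varphi_4(x)$ and $c_j=\varphi_j(x)$. The cross term vanishes because $\mathbb E[\varphi_1\varphi_3]=0$. To the second term we apply subadditivity, and then Rothaus's inequality for $a_0+\operatorname{Re}\varphi_4$. This yields
$$\tfrac12\big(\operatorname{Ent}|\varphi|^2+\operatorname{Ent}|U\varphi|^2\big)\le\sum_{j=1}^4\Big(j\|\varphi_j\|^2+\operatorname{Ent}(\operatorname{Re}\varphi_j)^2+\operatorname{Ent}(\operatorname{Im}\varphi_j)^2\Big).\tag{6}$$

*Step 2: reduction to one variable.* Let $u\in W_g^d$ have norm one. Let $U_k$ act on $x_k$ and put $u_k=U_1\cdots U_ku$. Then $u_0=u$ and, by homogeneity, $u_d=\mathrm i^gu$.

Write $\mathbb E_{<k}$ and $\mathbb E_{>k}$ for integration over the variables before and after $x_k$. Unitarity gives $\mathbb E_{<k}|u_0|^2=\mathbb E_{<k}|u_{k-1}|^2$ and $\mathbb E_{>k}|u_d|^2=\mathbb E_{>k}|u_k|^2$. By the chain rule and convexity,
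$$\operatorname{Ent}u^2=\sum_k\mathbb E\operatorname{Ent}_{x_k}\mathbb E_{<k}|u_0|^2\le\sum_k\mathbb E\operatorname{Ent}_{x_k}|u_{k-1}|^2,$$
$$\operatorname{Ent}u^2=\sum_k\mathbb E\operatorname{Ent}_{x_k}\mathbb E_{>k}|u_d|^2\le\sum_k\mathbb E\operatorname{Ent}_{x_k}|U_ku_{k-1}|^2.$$
The mean of the two $k$-th summands is the expected left side of (6) for $\varphi=u_{k-1}=\sum_na_np_n(x_k)$. The $a_n$ are functions of the other variables, and we multiply them by a common phase to make $a_0\ge0$.

*Step 3: averaging.* Before this change of phase, which preserves $a_m\overline{a_n}$, each $a_n$ is homogeneous of degree $g-n$. Hence
$$\mathbb E[a_m\overline{a_n}]=s_{k,n}\delta_{mn},\qquad s_{k,n}=\sum_{\boldsymbol m:\,m_k=n}c(\boldsymbol m)^2.$$
Fix $j$ and let $q$ be $\sqrt2\operatorname{Re}\varphi_j$ or $\sqrt2\operatorname{Im}\varphi_j$, chosen by a fair coin. Then (2) applies with $t_n=s_{k,n}$ for $n\in j+4\mathbb N_0$. The numbers $\mathrm e^{-(n-j+\eta)}$ sum to one over these $n$, so Gibbs' inequality gives $\sum t_n\ln(t/t_n)\le\sum t_n(n-j+\eta)$.

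By subadditivity, the expected right side of (6) is thus at most
$$\sum_{n\ge1}s_{k,n}\big(n+\eta+\operatorname{Ent}p_n^2\big).$$
Summing over $k$ and using $\sum_{k,n}ns_{k,n}=g$ proves the claim. ∎

*Proof of Theorem 3.4, part 4.* We check that $\operatorname{Ent}p_n^2+0.02\le n/2$ for all $n\ge1$. Direct integration gives $\operatorname{Ent}p_1^2=\ln3-\frac23<0.44$. In general, Jensen's inequality gives $\operatorname{Ent}p_n^2\le\ln\mathbb Ep_n^4$. For $n=2,3,4$ these moments are $\frac{15}7$, $\frac{1687}{715}$ and $\frac{42849}{17017}$, with logarithms below $0.95$. For $n\ge5$ we use $p_n^2\le2n+1$ and $\ln(2n+1)+0.02\le n/2$. ∎

## 4 Method Description

We first analyze least squares and then construct functions on which every method with fewer samples fails.

### 4.1 Least Squares attains the Rate

The entropy bounds keep a fixed share of the norm of a polynomial on the set where its square is at most about $\mathrm e^{\kappa g}$. This yields the lower half of the restricted isometry property, which is all we need.

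The *pseudo-dimension* of a function class $\mathcal F$ is the largest $N$ for which there are pairs $(x_i,t_i)$, $i\le N$, such that the conditions $F(x_i)>t_i$ realize all $2^N$ patterns. We use the following result of [LLS]. Let $\mathcal F$ be $[0,1]$-valued with pseudo-dimension at most $V\ge1$, and let $0<\nu\le\frac12$. For $M\ge C\nu^{-1}(V\ln(1/\nu)+\ln(1/\delta))$ independent samples, with probability at least $1-\delta$, the empirical means satisfy
$$|\mathbb E_MF-\mathbb EF|\le\tfrac14(\nu+\mathbb E_MF+\mathbb EF)\quad\text{for all }F\in\mathcal F.\tag{7}$$
The class below is separable under pointwise convergence, so measurability causes no difficulty.

*Proof of Theorem 3.3.* Put $\ln T=(\kappa+\varepsilon/2)g+1$ and
$$\mathcal F=\{\min(v^2,T)/T:\ v\in\mathcal M-\mathcal M,\ \|v\|=1\}.$$
Every such $v$ satisfies $\operatorname{Ent}v^2\le\kappa g$, by Definition 3.1 or by (4). Since $y\ln y\ge-1/\mathrm e$ and $\kappa\le2$,
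$$\mathbb E[v^2\mathbf 1_{v^2>T}]\le\frac{\kappa g+1/\mathrm e}{\ln T}\le1-\frac\varepsilon5.$$
Thus $\mathbb EF\ge\nu:=\varepsilon/(5T)$ for all $F\in\mathcal F$.

Suppose that $\mathcal F$ realizes all patterns on $N\ge2P$ pairs, with $P$ from Lemma 3.8. Then $t_i<1$, and the conditions read $v(x_i)^2>Tt_i$. After a slight increase of the $t_i$, all patterns are realized with strict inequalities. They are then also realized by functions $u_\theta-u_{\theta'}$.

By Warren's theorem [War], $N\ge n$ polynomials of degree at most $\Delta$ in $n$ variables have at most $(4\mathrm e\Delta N/n)^n$ strict sign patterns. With $n=2P$ and $\Delta=2g+4$ this forces $N=O(P\ln(2g))$. So we may take $V=O(dg^3\rho^2\ln(2g))$.

The powers of $g$ are absorbed by $C_\varepsilon\mathrm e^{\varepsilon g/2}$, and (7) holds with probability at least $1-\delta$. It implies $\mathbb E_MF\ge\frac25\mathbb EF$. By scaling,
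$$\|v\|_M^2\ge\tfrac{2\varepsilon}{25}\|v\|^2\quad\text{for all }v\in\mathcal M-\mathcal M.$$
In particular the empirical error is coercive on the closed set $\mathcal M$, and a minimizer $\hat u$ exists.

Let $u^*$ be a best approximation of $f$ in $\mathcal M$. By Markov's inequality, $\|f-u^*\|_M\le\delta^{-1/2}\|f-u^*\|$ with probability at least $1-\delta$. On both events,
$$\|\hat u-u^*\|\le\frac5{\sqrt{2\varepsilon}}\|\hat u-u^*\|_M\le\frac{10}{\sqrt{2\varepsilon}}\|f-u^*\|_M\le\frac8{\sqrt{\varepsilon\delta}}\|f-u^*\|.$$
The triangle inequality concludes the proof. ∎

### 4.2 No Method improves the Rate

The hard functions are products of two factors. A cubic factor carries of the order of $d\rho^2$ unknowns. The other factor uses the remaining degree to concentrate on a small set. We randomize the variables of this second factor, so that *every* point of the domain is unlikely to lie in that set. No sampling density can then aim at it.

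*Proof of Theorem 3.2. Step 1: the building block.* We choose a polynomial $v$ in $n$ variables and a number $h>0$ with $\|v\|=1$ and $\operatorname{Ent}v^2>\lambda h$.

- For $B_\rho(W_g^d)$, take $v\in W_h^n$ from Definition 3.1 and let $\rho_0$ be its largest block size. If $\lambda<\kappa_1(\Psi)$, we can arrange $\rho_0=1$.
- For the other two classes, take $n=\rho_0=1$ and $v=(1+a\xi)/\sqrt{1+a^2}$, and put $s=a^2/(1+a^2)$. As $a\to0$, the non-negative functions $(v^2\ln v^2-v^2+1)/s$ tend to $2\xi^2$. By Fatou's lemma we can fix $a>0$ and then $h>s$ with $\operatorname{Ent}v^2>\lambda h$.

Next, fix a number $\tau$ and an integer $\ell$ with
$$\lambda h<\tau<\operatorname{Ent}v^2-\mathbb Ev^4/\ell.$$
None of these choices depends on $d$, $g$ or $\rho$.

*Step 2: the polynomials.* Put $N=\lfloor(g-3)/h\rfloor$. Denote the first $\lceil d/2\rceil$ variables by $y$ and the others by $z$. For large $C$, the vector $z$ has room for one variable $z_0$, followed by $N\ell$ groups $z^{(i,j)}$ of $n$ variables each. Here $i\le N$ and $j\le\ell$, and the groups are in lexicographic order.

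Lemma 3.7 provides a space $\mathcal L$ of cubics in $y$ with block sizes at most $\rho$ and dimension $D\ge d\rho^2/24$. For $\pi\in\{1,\dots,\ell\}^N$ define
$$V_\pi(z)=q(z_0)\prod_{i=1}^Nv(z^{(i,\pi_i)}).$$
In the homogeneous case $q$ is $\Psi_{g-3-Nh}$ divided by its norm, and otherwise $q=1$. Thus $\|V_\pi\|=1$. We claim that for some constant $b>0$,
$$\operatorname{dist}(wV_\pi,\mathcal M)\le\mathrm e^{-bN}\|w\|\quad\text{for all }w\in\mathcal L.\tag{8}$$

In the homogeneous case the distance is zero by Lemma 3.7. Otherwise $V_\pi=(1+a^2)^{-N/2}\sum_ja^je_j$, with $e_j$ evaluated at the $N$ selected $\xi$'s. The summands are orthogonal, and their squared norms are the binomial probabilities with parameters $N$ and $s$. By Hoeffding's inequality, the terms with $j>g-3\ge Nh$ have total squared norm at most $\mathrm e^{-2(h-s)^2N}$.

The remaining terms, multiplied by $w$, form an element of $S_{g,\rho}^d$ by Lemma 3.7. Its augmented version is a multiple of
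$$w\cdot\sum_{j\le g-3}a^je_j\Psi_{g-3-j}(x_{d+1}).$$
By (3), the second factor has only one left factor of each degree at every cut, so its block sizes are at most one. The element therefore also lies in $S_{g,\rho}^{d,\mathrm{aug}}$. This proves (8).

*Step 3: the hidden sets.* Put $R_i(z)=\frac1\ell\sum_jv(z^{(i,j)})^2$ and
$$A_\pi=\Big\{z:\ \prod_iv(z^{(i,\pi_i)})^2>\mathrm e^{\tau N}\prod_iR_i(z)\Big\}.$$
For uniformly random $\pi$, the product on the left has mean $\prod_iR_i(z)$. Markov's inequality gives
$$\mathbb P_\pi[z\in A_\pi]\le\mathrm e^{-\tau N}\quad\text{for every }z.\tag{9}$$

Nevertheless, $A_\pi$ carries almost all of $V_\pi$. Under the probability measure $V_\pi^2\mu$ the variables $L_i=\ln(v(z^{(i,\pi_i)})^2/R_i)$ are independent, with a common law that does not depend on $\pi$. By symmetry in $j$, their mean is $\operatorname{Ent}v^2-\operatorname{Ent}R_i$. This exceeds $\tau$, because $\operatorname{Ent}R_i\le\operatorname{Var}R_i\le\mathbb Ev^4/\ell$.

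Moreover $L_i\le\ln\ell$, and $\mathrm e^{-L_i}$ has mean at most one under $V_\pi^2\mu$. Chernoff's bound therefore applies to the event $\sum_iL_i\le\tau N$. After decreasing $b$, it gives $\|V_\pi\mathbf 1_{A_\pi^c}\|\le\mathrm e^{-bN}$.

Since $A_\pi$ is open, there is a smooth function $0\le\chi_\pi\le1$, supported in $A_\pi$, with $\|V_\pi(1-\chi_\pi)\|\le2\mathrm e^{-bN}$. Define
$$f_{\pi,w}(y,z)=w(y)V_\pi(z)\chi_\pi(z),\qquad t=\mathrm e^{-bN/3}.$$
For large $g$ we have $t\le\frac13$, and with (8),
$$\operatorname{dist}(f_{\pi,w},\mathcal M)\le3t^3\|w\|,\qquad\|V_\pi\chi_\pi\|\ge\tfrac12.\tag{10}$$

*Step 4: non-adaptive methods.* Draw $\pi$ uniformly and, independently, a centered Gaussian $w\in\mathcal L$ with covariance $D^{-1}I$ in an orthonormal basis. Condition on the randomness of the method, so that its points are fixed.

By (9), the expected number of points whose $z$-part lies in $A_\pi$ is at most $M\mathrm e^{-\tau N}\le24D\mathrm e^{\lambda g-\tau N}$. Outside an event of probability at most $48\mathrm e^{\lambda g-\tau N}$, there are at most $D/2$ such points.

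Condition on a $\pi$ outside this event. The data consist of zeros and at most $D/2$ linear functionals of $w$. They are therefore independent of the component of $w$ in the common kernel of these functionals, which has dimension $k\ge D/2$.

Let $\hat wV_\pi\chi_\pi$ be the orthogonal projection of $\hat f$ onto $\mathcal L\cdot V_\pi\chi_\pi$. By (10), $\|f_{\pi,w}-\hat f\|\ge\frac12\|w-\hat w\|$. The density of the unobserved component is at most $(D/2\pi)^{k/2}$, and a $k$-dimensional ball of radius $t$ has volume at most $(2\pi\mathrm et^2/k)^{k/2}$. Hence
$$\mathbb P[\|w-\hat w\|\le t]\le(\mathrm eDt^2/k)^{k/2}\le(2\mathrm et^2)^{k/2}\le3t.$$
Also $\mathbb P[\|w\|>1/t]\le t^2$. Altogether, with probability at least $1-48\mathrm e^{\lambda g-\tau N}-3t-t^2$,
$$\|f_{\pi,w}-\hat f\|>\frac t2\ge\frac1{6t}\operatorname{dist}(f_{\pi,w},\mathcal M).$$
Since $N=g/h-O(1)$ and $\tau>\lambda h$, both $t$ and $\mathrm e^{\lambda g-\tau N}$ decay exponentially in $g$. By Fubini's theorem, some fixed $f_{\pi,w}$ has the asserted failure probability.

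*Step 5: adaptive methods.* Fix the randomness of the method and run it on the zero function. By (9), the $z$-parts of its $M\le\mathrm e^{\lambda g}$ points all avoid $A_\pi$ with probability at least $1-\mathrm e^{\lambda g-\tau N}$. In that case the run on $f_{\pi,w}$ is the same for every $w$. The argument of Step 4 then applies with $k=D$. ∎

## 5 Conclusion

For non-adaptive sampling and $d$ large compared with $g+\rho$, block-sparse regression needs $d\rho^2$ samples times an exponential in the degree. For the block-sparse classes used in the experiments of [GST], this exponential is $\mathrm e^{2g}$ up to an arbitrarily small change of the rate. Optimized sampling densities cannot lower the worst-case rate. Homogeneity with respect to an orthogonal dictionary does lower it, but no dictionary in the sense of Section 2.1 brings it below one.

Three questions remain open. We expect the Legendre entropy constant to equal one, but have proved only that it lies in $[1,3/2]$. Adaptive methods cannot lower the rate, but we do not know whether they must pay the product of $\mathrm e^{\kappa g}$ and $d\rho^2$. Finally, Theorem 3.3 concerns global minimizers and does not show that alternating least squares finds one.

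## References

[Bec] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.

[BGP] M. Bachmayr, M. Götte, M. Pfeffer. Particle number conservation and block structures in matrix product states. arXiv:2104.13483.

[BM] I. Białynicki-Birula, J. Mycielski. Uncertainty relations for information entropy in wave mechanics. *Comm. Math. Phys.* 44, 1975.

[CM] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.

[EI] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406.

[EST] M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.

[Fei] A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inform. Theory* 4, 1954.

[Gro] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[GST] M. Götte, R. Schneider, P. Trunschke. A block-sparse Tensor Train Format for sample-efficient high-dimensional Polynomial Regression. arXiv:2104.14255.

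[Hol] A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.* 9, 1973.

[KM] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[KR] B. Khavari, G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. *NeurIPS*, 2021.

[LC] L. Larsson-Cohn. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Ark. Mat.* 40, 2002.

[LLS] Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.

[MN] B. Michel, A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165.

[NR] E. Novak, D. Rudolf. Tractability of the approximation of high-dimensional rank one tensors. *Constr. Approx.* 43, 2016.

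[Rot] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* 64, 1985.

[TNE] P. Trunschke, A. Nouy, M. Eigel. Weighted sparsity and sparse tensor networks for least squares approximation. arXiv:2310.08942.

[Tru] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

[War] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
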